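\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Prec}{\mathit{Prec}}
\newcommand{\Rec}{\mathit{Recall}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}

\title{Size-Independent Performance Bounds\\for Pairwise Entity Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A match function that is nearly perfect on validation pairs can still lead to a useless entity resolution of a large dataset. For a match function with precision $p$ and recall $r$, Barnes, Miller and Dubrawski bound the precision of the resolution by $p$ times a factor that can vanish as the dataset grows. We remove this factor by changing how records are merged. A simple randomized rule has precision at least $p^2$ and recall at least $pr/2$ on every dataset, and $p^2$ is optimal for every $p$ among bounds that depend on $p$ alone and keep a fixed share of the recall. A second rule has precision and recall both at least $pr$. This is optimal for all $p\le 1/2$ and all $r$, and within a factor $9/8$ otherwise. In polynomial time we approach the same precision and lose only a factor $2-p$ in recall. Finally, we resolve any dataset with at most $9/5+\eps$ times as many expected pair errors as the match function makes, improving the factor $2$ of Ailon and Liberty.
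\end{abstract}

\section{Introduction}
Entity resolution (ER) groups the records of a dataset by the person, product or place they describe. A pairwise ER system is built on a match function, a classifier on pairs of records whose precision $p$ and recall $r$ are estimated from a validation set. What the user receives, however, is a clustering. Barnes, Miller and Dubrawski \cite{Barnes} related the two. Let $T_M$ be the pairs that match, $R$ the pairs that the system clusters together and $S$ the true pairs. Their main theorem and its companion for recall state that
\begin{equation}\label{eq:old}
\E[\Prec(R,S)]\ge \frac{|T_M|}{|R|}\,p,\qquad \E[\Rec(R,S)]\ge r
\end{equation}
for systems with the representativity property, which forces $T_M\subseteq R$. They left open what can be guaranteed without that property.

Table~\ref{tab:chain} shows why the question matters. Take 100 entities of 10 records each. Suppose the match function finds all 4500 true pairs, together with 99 false pairs that join the entities in a chain. Then $p>0.978$ and $r=1$, yet a representative system merges everything and has precision $0.009$. With a longer chain its precision tends to zero while $p$ hardly changes. Since \eqref{eq:old} is an equality here, no better analysis can remove the factor $|T_M|/|R|$. The merging itself has to change.

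\begin{table}[ht]
\centering
\caption{Guarantees for a Chain of 100 Entities}\label{tab:chain}
\begin{tabular}{|l|l|l|l|}\hline
Bound & Precision & Recall & Time, given $T_M$\\ \hline
Barnes et al.\ \cite{Barnes} & 0.009 & 1 & linear\\
Theorem~\ref{thm:precision} & 0.957 & 0.489 & $O(n+|T_M|^{3/2})$ per run\\
Theorem~\ref{thm:product} & 0.978 & 0.978 & exponential\\
Theorem~\ref{thm:local}, small $\eps$ & 0.978 & 0.957 & polynomial\\ \hline
\end{tabular}
\end{table}

We show that, with the same validation data and no assumption about where the errors fall, the factor $|T_M|/|R|$ can be replaced by $\max(p,r)$. We make four contributions.
\begin{enumerate}
\item Size-Independent Bounds: We obtain precision $p^2$ with recall $pr/2$ (Theorem~\ref{thm:precision}), and precision $pr$ with recall $pr$ (Theorem~\ref{thm:product}).
\item Optimality: The bound $p^2$ is sharp for every $p$ (Theorem~\ref{thm:cube}). The bound $pr$ is sharp for $p\le1/2$ and is never off by more than a factor $9/8$ (Theorem~\ref{thm:keys}).
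\item Efficiency: Precision $pr-\eps$ and recall $pr/(2-p)-\eps$ are attainable in polynomial time, with precision pooled over the random choices (Theorem~\ref{thm:local}).
\item Accurate Match Functions: A polynomial-time system multiplies the number of wrong pairs by at most $9/5+\eps$ in expectation (Theorem~\ref{thm:errors}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:bounds} proves the lower bounds, and Section~\ref{sec:optimal} shows that they are optimal. Section~\ref{sec:efficient} contains the last two results.

\section{Related Work}\label{sec:related}
One line of work evaluates a given resolution using labels from the resolved data itself \cite{Le,Binette}. Another proves limits on accuracy within generative models \cite{Steorts,Johndrow}. The collapse in Table~\ref{tab:chain} remains a practical problem: Pavani et al.\ \cite{Pavani} observe it on their two largest benchmarks and propose a heuristic remedy.

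The bounds \eqref{eq:old} are set in the match and merge framework of Benjelloun et al.\ \cite{Swoosh}, which asks for idempotence, commutativity, associativity and representativity. The last property says that a merged record inherits every match of its parts. Barnes et al.\ show that, within this framework, taking connected components optimizes their bounds. All of our systems give up representativity.

The strongest size-independent guarantee we know is due to Ailon and Liberty \cite{AL}. They give randomized algorithms with
\begin{equation}\label{eq:AL}
\E|R\sd S|\le 2\,|T_M\sd S|
\end{equation}
for every true clustering $S$, and show that any smaller factor requires randomness. An $\alpha$-approximation for correlation clustering gives the factor $1+\alpha$ through the triangle inequality, so recent progress on that problem \cite{Local,GS} does not improve \eqref{eq:AL}. At $p=r=3/4$, inequality \eqref{eq:AL} already holds for a system that merges nothing, whereas Theorem~\ref{thm:product} gives precision and recall $9/16$.

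We borrow several techniques from correlation clustering. The rule in Theorem~\ref{thm:precision} is the Pivot algorithm of Ailon, Charikar and Newman \cite{ACN} with an added edge deletion step. The local search in Theorem~\ref{thm:local} follows Cohen-Addad et al.\ \cite{Local} in inserting whole clusters, summing over the clusters of a reference solution and setting aside records of high degree. We apply it to a distribution over clusterings with a quadratic potential. Lemma~\ref{lem:round} uses the triple-by-triple analysis of pivot rounding from \cite{ACN,CMSY}, with a different rounding function and benchmark.

\section{Lower Bounds of Performance}\label{sec:bounds}
As in \cite{Barnes}, the test set is unlabeled and the system sees which of its pairs match. We fix these matches. The truth may be random, and the random choices of the system are independent of it. A clustering is identified with the set of pairs it puts together. We use the following notation.
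\begin{description}
\item[$T$] The test records, with $n=|T|$ and $\nu=\binom n2$ pairs.
\item[$T_M$] The pairs that match directly, with $m=|T_M|$. We call $(T,T_M)$ the match graph.
\item[{$N[u]$}] The record $u$ together with its neighbors. For a set, $N[U]=\bigcup_{u\in U}N[u]$.
\item[$R$, $S$] The output and true clusterings, with indicator vectors $\one_R,\one_S\in\{0,1\}^\nu$.
\item[$\Prec(R,S)$] The ratio $|R\cap S|/|R|$, taken to be $0$ if $R$ is empty.
\item[$\Rec(R,S)$] The ratio $|R\cap S|/|S|$.
\item[$\overline{\Prec}(R,S)$] The pooled precision $\E|R\cap S|/\E|R|$.
\item[$V_S$, $V_M$] The validation pairs that are true and that match, respectively.
\item[$C_V$, $C_T$] The fractions of true pairs in the validation and test sets.
\end{description}
Our only assumption is that, for some numbers $t>0$ and $s$,
\begin{equation}\label{eq:assume}
\E|T_M\cap S|\ge t\quad\text{and}\quad 1\le|S|\le s.\qquad\text{We put } p=t/m,\quad r=t/s.
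\end{equation}
Barnes et al.\ take $C_T$ as given and equate validation performance, adjusted for class balance, with expected test performance. This gives \eqref{eq:assume} with $s=C_T\nu$,
\[
p=\frac{C_T(1-C_V)\,\E[\Prec(V_M,V_S)]}{C_V(1-C_T)+(C_T-C_V)\,\E[\Prec(V_M,V_S)]},\qquad r=\E[\Rec(V_M,V_S)].
\]
Thus $p$ and $r$ are the same quantities as in \eqref{eq:old}.

Our first rule, \emph{balanced pivoting}, needs neither $t$ nor $s$. It keeps a working graph, initially the match graph, in which all neighborhoods are taken. Each record holds one ticket and each edge $uv$ holds $|N[u]\cap N[v]|$ tickets. While records remain, draw a ticket uniformly.
\begin{itemize}
\item If it belongs to an edge, delete that edge.
\item If it belongs to a record $w$, output $N[w]$ as an entity and remove its records.
\end{itemize}
For the analysis, when a record $w$ with $k$ neighbors is drawn, give each of the $k$ edges at $w$ the weight $W_e=(k+1)/2$. An edge that leaves the graph in any other way has $W_e=0$.

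\begin{lemma}\label{lem:pivot}
Under balanced pivoting, $\E W_e=1/2$ for every $e\in T_M$. Moreover, in every run and for every clustering $S$,
\begin{equation}\label{eq:weights}
|R|=\sum_{e\in T_M}W_e,\qquad |R|\cdot|R\cap S|\ge\Big(\sum_{e\in T_M\cap S}W_e\Big)^2 .
\end{equation}
\end{lemma}
So every direct match is responsible for the same expected number of output pairs, and there is no especially harmful place to put a false one.
\begin{proof}
An edge $uv$ leaves the graph exactly when the ticket drawn is its own or belongs to a record of $N[u]\cup N[v]$. There are $|N[u]|+|N[v]|$ such tickets. The ticket of $u$ gives the edge weight $|N[u]|/2$, that of $v$ gives $|N[v]|/2$, and the others give $0$. Conditional on the past and on the edge leaving at the current step, its expected weight is therefore $1/2$. Every edge leaves exactly once.

An entity formed from $w$ and $k\ge1$ neighbors has $k(k+1)/2$ pairs, which is the total weight of the edges at $w$. Suppose $a$ of these edges are true. Since $S$ is transitive, the entity has at least $a(a+1)/2\ge (a/k)^2\,k(k+1)/2$ true pairs. Its number of pairs times its number of true pairs is thus at least $(a(k+1)/2)^2$, the square of the weight of its true edges. The Cauchy--Schwarz inequality over entities gives \eqref{eq:weights}.
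\end{proof}

\begin{theorem}\label{thm:precision}
Under \eqref{eq:assume}, balanced pivoting satisfies $\overline{\Prec}(R,S)\ge p^2$ and $\E[\Rec(R,S)]\ge pr/2$. If it is repeated until a run is accepted, each run being accepted with probability $|R|/\nu$, then the accepted run satisfies
\begin{equation}\label{eq:precision}
\E[\Prec(R,S)]\ge p^2,\qquad \E[\Rec(R,S)]\ge pr/2 .
\end{equation}
\end{theorem}
The factor $|T_M|/|R|$ in \eqref{eq:old} has become a second factor of $p$.
\begin{proof}
Let $Y=\sum_{e\in T_M\cap S}W_e$. By Lemma~\ref{lem:pivot}, a single run has $\E|R|=m/2$ and $\E Y\ge t/2$. By Cauchy--Schwarz and \eqref{eq:weights},
\[
\E|R|\cdot\E|R\cap S|\ge\Big(\E\sqrt{|R|\cdot|R\cap S|}\Big)^2\ge(\E Y)^2\ge t^2/4 .
\]
Hence $\E|R\cap S|\ge t^2/(2m)=p^2\,\E|R|=prs/2$, which proves the first statement.

Acceptance reweights the runs by $|R|/\E|R|$. The expected precision of the accepted run is therefore the pooled precision of a single run. Its expected number of true pairs is $\E[|R|\cdot|R\cap S|]/\E|R|\ge \E[Y^2]/(m/2)\ge prs/2$.
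\end{proof}

There is one ticket per record, two per edge and three per triangle, and tickets are only ever removed. A graph has $O(m^{3/2})$ triangles, which can be listed in $O(n+m^{3/2})$ time \cite{CN}, so a run takes that long. The second version needs $2\nu/m$ runs on average.

When $r>p$, knowing $t$ and $s$ improves the precision further. It also doubles the recall bound for all $p$ and $r$.

\begin{theorem}\label{thm:product}
There is a randomized system that, given $T_M$, $t$ and $s$ satisfying \eqref{eq:assume}, outputs a clustering with $|R|\le s$ and $\E|R\cap S|\ge prs$. In particular,
\begin{equation}\label{eq:product}
\E\big[\min\{\Prec(R,S),\Rec(R,S)\}\big]\ge pr .
\end{equation}
\end{theorem}
The same bound follows for pairwise $F_1$. The system spreads its output as evenly as possible over the clusterings that could be the truth.
\begin{proof}
Let $\mathcal K$ consist of the points $x$ in the convex hull of $\{\one_Q: Q\text{ a clustering},\ |Q|\le s\}$ that satisfy $\sum_{e\in T_M}x_e\ge t$. This set is compact and convex, and it contains $\E\one_S$. Let $y$ be its point of least Euclidean norm, so that $\langle y,x-y\rangle\ge0$ for all $x\in\mathcal K$. Draw $R$ from a distribution on clusterings with at most $s$ pairs such that $\E\one_R=y$. Then
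\[
\E|R\cap S|=\langle y,\E\one_S\rangle\ge\|y\|^2\ge\frac1m\Big(\sum_{e\in T_M}y_e\Big)^2\ge\frac{t^2}{m}=prs .
\]
Both precision and recall are at least $|R\cap S|/s$.
\end{proof}

All three guarantees can be evaluated before choosing a system. Given the output $R_0$ of any representative system, we may keep it or use one of the two theorems, and so obtain
\begin{equation}\label{eq:max}
\E[\Prec(R,S)]\ \ge\ \max\Big\{\frac{|T_M|}{|R_0|},\ p,\ r\Big\}\cdot p ,
\end{equation}
with expected recall at least $r$, $pr/2$ or $pr$, respectively.

Sampling error is also easy to include. Suppose that $S$ is fixed, that $|S|=s$ is known, and that the pairs of $V_S$ match independently with probability $|T_M\cap S|/s$. By Hoeffding's inequality, with probability at least $1-\alpha$ we may use $t=s\big(\Rec(V_M,V_S)-\sqrt{\ln(1/\alpha)/(2|V_S|)}\big)$ whenever it is positive. The correction to $r$ does not depend on $n$.

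\section{Optimality of the Bounds}\label{sec:optimal}
We now build match graphs, with a random truth, on which every clustering does poorly. The inequalities are linear in $\one_R$, so they extend to all randomized systems, whatever their running time.

\begin{theorem}\label{thm:cube}
For every $p\in(0,1]$ and $\eps>0$ there are a match graph and a random true clustering of fixed size, always satisfying $|T_M\cap S|\ge pm$, such that every clustering $R$ has
\begin{equation}
\E|R\cap S|\le(p^2+\eps)|R|+\eps m .
\end{equation}
\end{theorem}
Suppose a system guarantees recall $\beta r$ for some $\beta>0$ depending only on $p$. Then here $\E|R\cap S|\ge\beta pm$, so for $\eps<\beta p$ its pooled precision is at most $(p^2+\eps)/(1-\eps/(\beta p))$. Letting $\eps\to0$, no guarantee in terms of $p$ alone can exceed $p^2$.
\begin{proof}
Let $T=\{0,1\}^L$, and let two records match when they differ in exactly one coordinate, so that $m=nL/2$. Choose a uniformly random set of $j=\lceil pL\rceil$ coordinates. Two records belong to the same entity if they agree outside this set. Exactly a fraction $j/L$ of the matches are true. A pair that does not match is true with probability at most $(j/L)^2$, which is at most $p^2+\eps/2$ for large $L$.

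Any $k$ vertices of the cube span at most $\frac k2\log_2k$ edges \cite{Hart}. Choose $c$ such that $\log_2k\le\frac\eps2(k-1)+c$ for all $k\ge1$. Summing over the entities of $R$ gives $|R\cap T_M|\le\frac\eps2|R|+cm/L$. It remains to take $L\ge c/\eps$.
\end{proof}

For the next theorem, put $\psi(p)=p$ if $p\le1/2$ and $\psi(p)=(3p-1)/(2p)$ if $p\ge1/2$. The ratio $\psi(p)/p$ is largest at $p=2/3$, where it equals $9/8$.

\begin{theorem}\label{thm:keys}
For all $p,r\in(0,1]$ and $\eps>0$ there are a match graph and a random true clustering with the following properties. The numbers $s=|S|$ and $t=|T_M\cap S|$ are constant, $t/m$ and $t/s$ are within $\eps$ of $p$ and $r$, and every clustering $R$ has
\begin{equation}\label{eq:keys}
\E|R\cap S|\le(\psi(p)\,r+\eps)\,s+\eps|R| .
\end{equation}
\end{theorem}
Dividing by $\max(|R|,s)$ bounds the left side of \eqref{eq:product} by $\psi(p)r+2\eps$. Theorem~\ref{thm:product} is thus optimal for $p\le1/2$. Inequality \eqref{eq:keys} also shows that a system with any positive size-independent bound on pooled precision cannot guarantee recall above $\psi(p)r$. Some of the recall in \eqref{eq:old} must therefore be given up whenever $p<1$.

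In the construction each record carries several keys, such as a phone number and an address. Records match when they share a key, but only one key of each record identifies its entity.
\begin{proof}
Steps 1--3 treat $p\le1/2$ and $r=1$. Fix $\delta>0$, small in terms of $p$ and $\eps$.

\emph{Step 1: a family of key distributions.} Let $D\ge2$ and $L,H\ge1$ be integers, and let $\rho\in[0,1)$. A random record has $D$ keys $K_i=(A_i,\xi_i)$ in the set $\mathbb Z_D^L\times[H]$, of size $M=D^LH$. To draw them, take $\sigma$ uniform in $\mathbb Z_D^L$ and set $A_i=\sigma+(i,\dots,i)$. Then, independently with probability $1-\rho$, replace each coordinate of each $A_i$ by a uniform value. The $\xi_i$ are independent and uniform. Each key is uniform, and the joint law is invariant under cyclic shifts of the positions. Write a bar for the average over all $M$ keys, and define
\[
\Lambda(\rho)=\sup_{L,H}\ \max_{f}\Big[\frac2D\,\E\max_if(K_i)-\overline{f^2}\Big],
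\]
where $f$ ranges over the functions from keys to $[0,1]$.

A \emph{selection} picks one of the $D$ positions of each record. Its load is $\phi(\kappa)=\frac MD\Pr(\text{the selected key is }\kappa)\in[0,1]$. For every $f$,
\[
\overline{\phi^2}\ge2\,\overline{f\phi}-\overline{f^2}=\frac2D\,\E f(\text{selected key})-\overline{f^2},
\]
with equality at $f=\phi$. Hence every selection has $\overline{\phi^2}\le\Lambda(\rho)$. Conversely, selecting a key that maximizes $f$ makes $\overline{\phi^2}$ at least the bracket in the definition of $\Lambda$.

The function $\Lambda$ is continuous on $[0,1)$. Indeed, the keys are independent given $\sigma$, so
\[
\E\max_if(K_i)=\int_0^1\Big(1-\E_\sigma\prod_{i=1}^D(U_\rho b_\tau)\big(\sigma+(i,\dots,i)\big)\Big)\,d\tau ,
\]
where $b_\tau(a)=\Pr_\xi(f(a,\xi)\le\tau)$ and $U_\rho$ averages over the replacement of coordinates. The operator $U_\rho$ is diagonal in the Fourier basis, with eigenvalues $\rho^j$. Each factor lies in $[0,1]$ and changes by at most $\sup_j|\rho^j-\tilde\rho^{\,j}|$ in $L^2$ when $\rho$ becomes $\tilde\rho$. Thus $|\Lambda(\rho)-\Lambda(\tilde\rho)|\le2\sup_j|\rho^j-\tilde\rho^{\,j}|$.

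At $\rho=0$ the keys are independent. If $F$ is the quantile function of $f(K_1)$, the bracket equals $\int_0^1(2F(u)u^{D-1}-F(u)^2)\,du\le\int_0^1u^{2D-2}du$. So $\Lambda(0)\le1/(2D-1)$. Taking $L=H=1$ and $f$ the indicator of one key gives $\Lambda(\rho)\ge(2\rho-1)/D$. The intervals $[1/(2D-1),1/D]$ cover $(0,1/2]$. We can therefore fix $D$ and a rational $\rho$ such that $\Lambda=\Lambda(\rho)$ is within $\delta$ of $p$.

\emph{Step 2: the dataset.} Fix $L_0,H_0$ and $f$ whose bracket is at least $\Lambda-\delta$. Since $\rho$ is rational, some finite uniform probability space $\Omega$ carries these keys and an independent random ordering of the positions. Let $c:\Omega\to[D]$ select a position maximizing $f(K_i)$, breaking ties by the ordering. Its load $\phi$ satisfies $q:=\overline{\phi^2}\in[\Lambda-\delta,\Lambda]$. By cyclic symmetry,
\begin{equation}\label{eq:sym}
\Pr(c=i\mid K_i=\kappa)=\phi(\kappa)\quad\text{for all $i$ and $\kappa$}.
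\end{equation}

Let $J=\lceil\delta^{-2}\rceil$ and $T=\Omega^J\times[H]^D$. The $i$th key of the record $(\omega_1,\dots,\omega_J,\xi)$ is $(K_i(\omega_1),\dots,K_i(\omega_J),\xi_i)$. The keys of a uniform record follow the law of Step 1 with parameters $JL_0$ and $H_0^JH$. From now on $K_i$ denotes these long keys. There are $M=M_1H$ of them, where $M_1$ does not depend on $H$. Put $\theta=D^2/M$ and let $H\to\infty$. Two records match if they share a key. For the truth, draw $j\in[J]$ uniformly and group the records by their key in position $c(\omega_j)$. Every true pair matches.

Take two independent uniform records, with keys $K_i$ and $K'_i$, and let $Z$ count the pairs $(i,i')$ with $K_i=K'_{i'}$. Then $\E Z=\theta$. Two given equalities of this kind hold together with probability at most $H^{-2}$, and $1/n\le H^{-2}$. Hence $m=(1+o(1))\theta n^2/2$. For each $j$ the two records lie in the same entity with probability $q\theta$. So $t=s=(q\theta n^2-n)/2=(q+o(1))m$.

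\emph{Step 3: no clustering does well.} Let $X_{ii'}$ be the fraction of indices $j$ with $c(\omega_j)=i$ and $c(\omega'_j)=i'$. Over the draw of $j$, the two records share an entity with probability $\sum_{i,i'}\one[K_i=K'_{i'}]X_{ii'}$. Conditional on $K_i=K'_{i'}$, the variable $X_{ii'}$ is an average of $J$ independent indicators, each of mean $q$ by \eqref{eq:sym}. Its expected distance from $q$ is at most $\delta$. Therefore
\begin{equation}\label{eq:together}
\Pr(\text{together in both $R$ and $S$})\le\delta\theta+q\sum_C\sum_\kappa n_C(\kappa)^2 ,
\end{equation}
where $C$ ranges over the entities of $R$ and $n_C(\kappa)=\sum_i\Pr(\text{record}\in C,\ K_i=\kappa)$. Note that $n_C(\kappa)\le D/M$ and $\sum_\kappa n_C(\kappa)=D|C|/n$.

Call $\kappa$ \emph{heavy} for $C$ if $n_C(\kappa)\ge\delta D/M$. The other terms contribute at most $\delta\theta$ to the double sum. There are at most $M|C|/(\delta n)$ heavy keys for $C$. Call a record of $C$ \emph{bad} if it has heavy keys in two positions. Two given positions carry two given keys with probability at most $H^{-2}$. So the fraction of all records that are bad is at most
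\[
\eta=\Gamma\sum_C(|C|/n)^2=\Gamma\,\frac{2|R|+n}{n^2},\qquad \Gamma=(DM_1/\delta)^2 .
\]
For heavy $\kappa$, split $n_C(\kappa)=a_C(\kappa)+b_C(\kappa)$, where $b_C$ is the contribution of bad records. Then $n_C^2\le a_C^2+2(D/M)b_C$, and the $b_C(\kappa)$ sum to at most $D\eta$. Let each record with exactly one heavy position select it, and let the others select arbitrarily. If $\phi'$ is the load of this selection, then $\sum_Ca_C(\kappa)\le(D/M)\phi'(\kappa)$. By Step 1, the $a_C(\kappa)^2$ sum to at most $\theta\Lambda$. The double sum in \eqref{eq:together} is thus at most $\theta(\delta+\Lambda+2\eta)$. Multiplying \eqref{eq:together} by $n^2/2$ gives
\[
\E|R\cap S|\le(q\Lambda+2\delta)\frac{\theta n^2}2+\Gamma\theta(2|R|+n)=\Big(\Lambda+\frac{2\delta}q+o(1)\Big)t+o(1)\,|R| .
\]
For small $\delta$ and large $H$, this is \eqref{eq:keys}.

\emph{Step 4: other values of $p$ and $r$.} For $p>1/2$, start from the dataset for $p=1/2$, with $t_1$ true matches. Add disjoint entities of two matching records until $t/m$ is as close to $p$ as required. Up to arbitrarily small multiples of $t$ and $|R|$, we have $m-t=t_1$ and $\E|R\cap S|\le t-t_1/2=(3t-m)/2=\psi(p)t$.

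For $r<1$, add $2k$ records that match nothing, where $k=\lceil t(1/r-1)\rceil$, and pair them into entities uniformly at random. They add at most $|R|/(2k-1)$ to $\E|R\cap S|$. As $H\to\infty$ we have $k\to\infty$ and $t/s\to r$.
\end{proof}

\section{Resolution in Polynomial Time}\label{sec:efficient}
The system of Theorem~\ref{thm:product} optimizes over all clusterings. We first recover its precision efficiently, in the pooled sense, and then turn to match functions that make few errors.

\subsection{Local Search}
\begin{theorem}\label{thm:local}
For each fixed $\eps\in(0,1)$ there is a polynomial-time randomized system that, given $T_M$ and rational $t,s$ satisfying \eqref{eq:assume}, achieves
\begin{equation}
\overline{\Prec}(R,S)\ge\frac{2pr}{2-p+pr}-\eps\ge pr-\eps,\qquad \E[\Rec(R,S)]\ge\frac{pr}{2-p}-\eps .
\end{equation}
\end{theorem}
The degree of the polynomial depends on $\eps$ but not on $p$ or $r$. We use the following result of Arora, Karger and Karpinski \cite{AKK}. For fixed $c,\gamma>0$, a quadratic polynomial in $k$ Boolean variables, with quadratic coefficients at most $c$ and linear coefficients at most $2ck$ in absolute value, can be maximized to within $\gamma k^2$ in polynomial time. The condition on linear coefficients can be dropped. A linear coefficient above $ck$ in absolute value determines the optimal value of its variable, and substituting these values leaves linear coefficients of at most $2ck$.
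\begin{proof}
Put $\ell=\lceil44/\eps\rceil$, $\delta=1/\ell$, $J=2n\nu^2\ell^3$ and
\[
\lambda=\frac{2t}{2m-t},\qquad h=\frac{t^2}{2m-t}=\frac{prs}{2-p},\qquad B=\frac{s+h}2 .
\]
Since $t\le m$ and $t\le s$, we have $\lambda\le2$, $\lambda m\le2s$ and $h\le B$.

\emph{Step 1: the algorithm.} Keep clusterings $R_1,\dots,R_J$, initially all singletons, and let $y$ be the average of their indicator vectors. Define
\[
\Psi(y)=\lambda\sum_{e\in T_M}y_e-\frac12\|y\|^2-\frac{(\sum_ey_e-B)_+^2}{2\delta^2s}.
\]
Its gradient is $g_e=\lambda\one[e\in T_M]-y_e-\mu$, where $\mu=(\sum_ey_e-B)_+/(\delta^2s)$. The first two terms of $\Psi$ total at most $\lambda^2m/2\le2s$. So as long as $\Psi\ge0$,
\begin{equation}\label{eq:size}
\textstyle\sum_ey_e\le B+2\delta s\qquad\text{and}\qquad|g_e|\le3/\delta .
\end{equation}

To \emph{insert} a set $C$ into $R_j$, remove its records from their entities and make $C$ a new entity. Let $\Delta_j(C)$ be the change in $\one_{R_j}$, and call $\langle g,\Delta_j(C)\rangle$ the gain. The gain is a quadratic polynomial in the indicator vector of $C$, with quadratic coefficients at most $6/\delta$ in absolute value. For each $j$, the candidates are all singletons and, for each set $U$ of at most $\ell$ records, a subset of $N[U]$ whose gain is within $\delta^5|N[U]|^2/16$ of the best among such subsets. Neighborhoods are taken in the match graph. While some candidate has gain at least $\delta/n$, insert it. Finally output a uniformly random $R_j$.

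By the second-order expansion of $\Psi$, an insertion raises it by at least $\delta/(nJ)-\nu^2/(\delta J)^2=\delta/(2nJ)$. As $\Psi$ starts at $0$ and never exceeds $2s$, and we may assume $s\le\nu$, there are polynomially many insertions and \eqref{eq:size} always holds.

\emph{Step 2: a refinement of the truth.} Consider a true entity $C$ with $|C|\ge2$. First discard its records of degree above $\ell|C|$. Over all entities this loses at most $2\delta m$ true matches. If $k\ge1$ records remain, sample $\ell$ of them with replacement to form $U$. A remaining record with $a$ neighbors among them is outside $N[U]$ with probability at most $e^{-\ell a/k}$, and $ae^{-\ell a/k}\le\delta k$. So for some $U$, also discarding the records outside $N[U]$ loses at most $\delta k^2\le4\delta\binom{|C|}2$ true matches. Moreover $|N[U]|\le2\ell^2|C|$, so the error in choosing the candidate for $U$ is at most $\delta\binom{|C|}2$.

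Making every discarded record a singleton gives a clustering $S'\subseteq S$. Put $t'=|T_M\cap S'|$. Then $\E t'\ge t-2\delta m-4\delta s$. At termination, for every $j$, the gains of the entities of $S'$ sum to at most $\delta+\delta s\le2\delta s$.

\emph{Step 3: summing the gains.} Checking each pair shows that the vectors $\Delta_j(C)$, over the entities $C$ of $S'$, sum to $\one_{S'}+\one_{S'\cap R_j}-2\cdot\one_{R_j}$. Averaging over $j$,
\begin{equation}\label{eq:gains}
\sum_{e\in S'}g_e(1-y_e)-2\sum_{e\notin S'}g_ey_e\le2\delta s .
\end{equation}
Let $h'=\sum_{e\in S'}y_e$, so that $\E|R\cap S|\ge\E h'$. We claim that $\E h'\ge h-20\delta s$, and may assume $\E h'\le h$. The terms of \eqref{eq:gains} containing $\mu$ add up to $\mu(2\sum_ey_e-|S'|-h')$. This has nonnegative expectation, because $y$ does not depend on $S$, and $\mu>0$ implies $2\sum_ey_e>s+h$. The remaining contribution of a pair $e$ is
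\begin{align*}
(\lambda-y_e)(1-y_e)&\ge\lambda-\lambda^2/4-y_e&&\text{if }e\in S'\cap T_M,\\
-y_e(1-y_e)&\ge-y_e&&\text{if }e\in S'\setminus T_M,\\
-2y_e(\lambda-y_e)&\ge-\lambda^2/2&&\text{if }e\in T_M\setminus S',
\end{align*}
and $2y_e^2\ge0$ otherwise. Therefore
\[
\E h'\ge(\lambda+\lambda^2/4)\,\E t'-\lambda^2m/2-2\delta s\ge h-\tfrac32\lambda(2\delta m+4\delta s)-2\delta s\ge h-20\delta s ,
\]
where we used $(\lambda+\lambda^2/4)t-\lambda^2m/2=h$. This gives the recall bound. By \eqref{eq:size} and $B\ge\max(h,s/2)$, the pooled precision is at least $h/B-44\delta$. Finally, $h/B=2pr/(2-p+pr)$.
\end{proof}

\subsection{Accurate Match Functions}
If $t$ and $s$ are exact, Theorem~\ref{thm:product} gives $\E|R\sd S|\le2(s-t^2/m)=2|T_M\sd S|-2(1-p)^2m$. This improves \eqref{eq:AL} for every $p<1$, but only to second order as $p\to1$. The next result lowers the leading constant.

\begin{theorem}\label{thm:errors}
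There is a randomized system that reads only $T_M$, runs in time polynomial in $n$ and $1/\eps$, and satisfies, for every clustering $S$,
\begin{equation}
\E|R\sd S|\le\Big(\frac95+\eps\Big)|T_M\sd S| .
\end{equation}
\end{theorem}
We let an adversary propose fractional truths and answer each one by rounding. Let $\mathcal P$ be the polytope of vectors $x\in[0,1]^\nu$ for which $1-x$ obeys the triangle inequality. It contains $\one_S$ for every clustering $S$.

\begin{lemma}\label{lem:round}
Given $x\in\mathcal P$, one can sample in polynomial time a clustering $R$ with $\E\|\one_R-x\|_1\le\frac95\sum_e\min(x_e,1-x_e)$.
\end{lemma}
\begin{proof}
Call $e$ positive if $x_e\ge1/2$ and negative otherwise. Put
\[
z_e=2\min(x_e,1-x_e),\qquad c=\frac25,\qquad q_e=\frac{cz_e}{2-z_e}\le cz_e .
\]
In each round, choose a uniform remaining record $w$ as pivot. Every other remaining record $u$ joins it independently, with probability $1-q_{uw}$ if $uw$ is positive and $q_{uw}$ if it is negative. Remove the resulting entity and repeat.

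A pair is \emph{settled} in the first round that removes one of its records. It is \emph{wrong} if it is positive and separated, or negative and joined. Each pair contributes $z_e/2$ to $\|\one_R-x\|_1$, plus $1-z_e$ if it is wrong. So it suffices to show that, in each round, the expected sum of $(1-z_e)\one[e\text{ wrong}]-cz_e$ over the pairs settled in that round is at most $0$.

For a pair containing the pivot, this follows from $q_e\le cz_e$. Group the other terms by triples of remaining records, and number the pairs of a triple $1,2,3$. When the record outside pair $i$ is the pivot, let $\beta_i$ be the probability that the pair is settled, and $\alpha_i$ the probability that it is settled and wrong. We show that
\[
F=\sum_{i=1}^3\big[(1-z_i)\alpha_i-cz_i\beta_i\big]\le0 .
\]
Below, $\{i,j,k\}=\{1,2,3\}$.

\emph{Case 1: no positive pair.} Here $\alpha_i=q_jq_k$ and $cz_i\beta_i\ge q_i\max(q_j,q_k)$, so $F\le0$.

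\emph{Case 2: three positive pairs.} Here $\alpha_i=q_j(1-q_k)+q_k(1-q_j)$ and $\beta_i=1-q_jq_k$, and the triangle inequality gives $z_j\le z_i+z_k$. The quantity $\sum_i(1-z_i)\alpha_i$ is the sum over $j$ of
\[
q_j\big[(1-z_i)(1-q_k)+(1-z_k)(1-q_i)\big]\le q_j(2-z_j)(1-q_iq_k)=cz_j\beta_j .
\]

\emph{Case 3: only pair 1 is positive.} Here $\alpha_1=q_2(1-q_3)+q_3(1-q_2)\le\beta_1$, $\alpha_2=(1-q_1)q_3$, $\alpha_3=(1-q_1)q_2$ and $\beta_2,\beta_3\ge1-q_1$. So $F$ is at most
\[
q_2\big[(1-z_1-cz_1)(1-q_3)+(1-z_3)(1-q_1)\big]-cz_2(1-q_1)
\]
plus the same expression with $2$ and $3$ exchanged. Since $q_1\le cz_1$, the first product in the bracket is at most $(1-z_1)(1-q_1)$. The triangle inequality gives $z_2\le z_1+z_3$. The bracket is thus at most $(2-z_2)(1-q_1)$, and the expression is at most $0$.

\emph{Case 4: only pair 3 is negative.} Here $\alpha_3=(1-q_1)(1-q_2)$ and $\beta_3=1-q_1q_2$. Also $\alpha_1=(1-q_2)(1-q_3)+q_2q_3$ and $\beta_1=1-q_2(1-q_3)$, and symmetrically for pair 2. Put $a_i=1-z_i\ge0$, $\sigma=a_1+a_2$ and $\pi=a_1a_2$. The triangle inequality gives $a_3\le1-\sigma$. Substituting $q_i=\frac{2(1-a_i)}{5(1+a_i)}$, the quantity $G=125F\prod_i(1+a_i)$ expands to
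\begin{align*}
G={}&-118-55\sigma+103\sigma^2+(1+112\sigma+107\sigma^2)a_3+(87+163\sigma)a_3^2\\
&+\pi\big[-78+147\sigma+(561+343\sigma)a_3+287a_3^2\big].
\end{align*}
This increases with $a_3$. Setting $a_3=1-\sigma$ gives
\[
G\le-30+45\sigma-141\sigma^2+56\sigma^3+\pi(770-645\sigma-56\sigma^2).
\]
The coefficient of $\pi$ is positive on $[0,1]$, and $\pi\le\sigma^2/4$. Hence $4G\le-120+180\sigma+206\sigma^2-421\sigma^3$. The inequality of arithmetic and geometric means gives $180\sigma\le30+30+240\sigma^3$ and $206\sigma^2\le60+90\sigma^3+90\sigma^3$. So $G\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:errors}]
If $T_M$ is already a clustering, output it. Otherwise $|T_M\sd S|\ge1$ for every $S$. Define
\[
\Phi(R,x)=\|\one_R-x\|_1-\tfrac95\|\one_{T_M}-x\|_1 .
\]
On $\mathcal P$ this is affine in $x$, with gradient of norm at most $3\sqrt\nu$, and $\mathcal P$ has diameter at most $\sqrt\nu$. Let $I=\lceil3\nu/\eps\rceil^2$ and $x_1=0$. For $i=1,\dots,I$, draw $R_i$ by applying Lemma~\ref{lem:round} to $x_i$, so that $\E\Phi(R_i,x_i)\le0$. Then let $x_{i+1}$ be the Euclidean projection onto $\mathcal P$ of $x_i+\nabla_x\Phi(R_i,\cdot)/(3\sqrt I)$, which is found by convex quadratic programming.

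This is online gradient ascent \cite{Zinkevich}. Projection does not increase the distance to $\one_S$, so
\[
\Phi(R_i,\one_S)-\Phi(R_i,x_i)\le\frac{3\sqrt I}2\big(\|x_i-\one_S\|^2-\|x_{i+1}-\one_S\|^2\big)+\frac{3\nu}{2\sqrt I}.
\]
Summing over $i$ gives $\sum_i\E\Phi(R_i,\one_S)\le3\nu\sqrt I\le\eps I$. Output a uniformly random $R_i$. Then $\E|R\sd S|\le\frac95|T_M\sd S|+\eps$, which proves the theorem.
\end{proof}

\section{Conclusions}
The loss of precision on large datasets comes from representativity, and it can be avoided with the same match function and the same validation pairs. Precision $p\max(p,r)$ is attainable at every size, together with a fixed share of the recall. Some recall has to be given up, and for $p\le1/2$ we have determined exactly how much.

Our guarantees hold in expectation, and we have not tested the systems on real data. Like \eqref{eq:old}, they are only as reliable as the estimates of $p$ and $r$. Balanced pivoting is fast, but it discards true pairs even when the match graph is perfect, so it should be compared with connected components through \eqref{eq:max}. The running times in Section~\ref{sec:efficient} are polynomial but large.

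Three questions remain. For $p>1/2$, we know only that the optimal value in \eqref{eq:product} lies between $pr$ and $\psi(p)r$. We do not know whether the factor $2-p$ in Theorem~\ref{thm:local} is necessary in polynomial time. Finally, the best constant in Theorem~\ref{thm:errors} lies between $4/3$ and $9/5$. For the lower value, take a path on three records and draw the truth uniformly from the three clusterings that differ from it in one pair.

\end{document}
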